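# Checked Bellman Backups: Minimax Regret without Burn-in under Changing Rewards or Rare Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

Ménard et al. (2021) bound the regret in an episodic tabular MDP by $\widetilde O(\sqrt{H^3SAT}+H^4SA)$, for $S$ states, $A$ actions and $T$ episodes of length $H$. We strengthen this theorem in two directions. First, the bound holds with no second-order term even if the rewards change arbitrarily between episodes and are revealed afterwards. Against any sequence of policies of path length $P$, the regret is $\widetilde O(\sqrt{H^3SAT}+H\sqrt{PT})$ for every $T$. Second, for fixed rewards, we obtain expected regret $O(\sqrt{H^3SAT}+H^2SA\log^6(2HSA))$, with no logarithm in the first-order term, using only $\widetilde O(H)$ policy updates at predetermined times. Both results rest on confidence bounds that hold at every state-action pair for data-dependent value functions and cost no extra factor of $S$.

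## 1 Introduction

| Algorithm | Regret | Rewards | Updates |
|---|---|---|---|
| UCBMQ (Ménard et al., 2021) | $\widetilde O(\sqrt{H^3SAT}+H^4SA)$ | fixed | $T$ |
| Zhang et al. (2022) | $\widetilde O(\sqrt{H^3SAT}+\mathrm{poly}(H,S,A)\,T^{3/8})$ | fixed | $O(H+\log\log T)$ |
| MVP (Zhang et al., 2024) | $\widetilde O(\sqrt{H^3SAT})$ | fixed | $\widetilde O(HSA)$ |
| MORE-UCBVI (Zamir et al., 2026) | $O(\sqrt{H^3SAT})+\widetilde O(H^3S^2A)$ | fixed | $T$ |
| APO-MVP (Tiapkin et al., 2025) | $\widetilde O(\sqrt{H^7SAT})$ for $P=0$ | changing | $T$ |
| **Theorem 1** | $\widetilde O(\sqrt{H^3SAT}+H\sqrt{PT})$ | changing | $T$ |
| **Theorem 2** | $O(\sqrt{H^3SAT})+\widetilde O(H^2SA)$ | fixed | $\widetilde O(H)$ |

*Table 1: Expected regret with unknown step-dependent transitions.*

An agent that learns an episodic MDP by acting in it suffers worst-case regret $\Omega(\sqrt{H^3SAT})$ once $T\ge HSA$ (Domingues et al., 2021). The number of episodes an algorithm needs before it reaches this rate is its burn-in. Ménard et al. (2021) made the burn-in linear in $S$, and conjectured that the optimal regret is $O(\sqrt{H^3SAT}+H^2SA)$.

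One line of later work keeps the rewards fixed. Zhang et al. (2024) prove the conjecture up to logarithms. Zamir et al. (2026) remove the logarithms from the first-order term, but their second-order term is quadratic in $S$. Zhang et al. (2022) use very few policy updates, at the price of a large polynomial burn-in.

A second line lets an adversary choose the rewards. With full information, Rosenberg and Mansour (2019) obtain $\widetilde O(H^2S\sqrt{AT})$, and Tiapkin et al. (2025) trade the extra $\sqrt S$ for powers of $H$. Li and Tsuchiya (2026) reach the minimax rate against a fixed policy under the harder bandit feedback, using transition estimates of bounded relative error. Against changing policies, the bound of L.-F. Li et al. (2024) for linear mixture MDPs has leading term $S^2A\sqrt{H^3T}$ in the tabular case.

A difficulty common to both lines is that the value functions are correlated with the samples used to average them. Zhang et al. (2024) control the *sum* of the resulting errors along the played trajectories, by counting the possible histories of visit counts. We turn their argument into a guarantee at *each* state-action pair. Every backup is tested on held-out samples, as in the reusable holdout of Dwork et al. (2015) and the Guess and Check method of Rogers et al. (2020). The counting argument is then needed only to show that few tests fail.

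Our contributions are the following.

- We construct these checked backups and bound their total cost (Lemma 1).
- We prove minimax regret, up to logarithms and for every $T$, when both the rewards and the comparator change (Theorem 1).
- For fixed rewards, we combine a first-order term that is optimal up to a constant, a second-order term $\widetilde O(H^2SA)$, and $\widetilde O(H)$ updates (Theorem 2).

## 2 Setting

We include the step $h$ in the state, so there are $d=HSA$ pairs $x=(s,a)$. When $x$ and $s$ appear in one formula, $s$ is the state of $x$. For a function $f$ of the next state, $p_xf$ and $\mathrm{Var}_x(f)$ are its mean and variance under the unknown transition from $x$. Episodes start at $s_1$.

**Policies and values.** Policies may be randomized and may remember the current episode. We write $\mu^u(x)$ for the probability that policy $u$ visits $x$, and $V_t^u$ for its value under the reward $r_t$. All value functions vanish at step $H+1$.

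**Learning problem.** With *changing rewards*, nonnegative functions $r_1,\dots,r_T$ are chosen before the interaction, subject to
$$\sum_{h=1}^H\ \max_{x\text{ at step }h}r_t(x)\le H .$$
The agent sees $r_t$ after episode $t$. With *fixed rewards*, $r_t=r$ is known and takes values in $[0,1]$, as in Ménard et al. (2021).

**Regret.** If the agent plays $\pi^t$ in episode $t$, its regret against $u=(u_1,\dots,u_T)$ and the path length of $u$ are
$$R^T(u)=\sum_{t=1}^T\big(V_t^{u_t}-V_t^{\pi^t}\big)(s_1),\qquad P(u)=\sum_{t<T}\|\mu^{u_{t+1}}-\mu^{u_t}\|_1 .$$
For fixed rewards, $R^T$ is the regret against an optimal policy $\pi^\star$, whose value is $V^\star$.

**Notation.** Fix $\delta\in(0,1)$ and let $\zeta=\lceil 8\log(4dT/\delta)\rceil$, so that $\zeta\ge12$. The letter $C$ and the sign $\lesssim$ refer to absolute constants. From now on, except in Section 3.3, rewards are divided by $H$, so values lie in $[0,1]$.

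## 3 Algorithms with checked backups

### 3.1 Intuition

A block of samples that has only ever answered "pass" has not influenced the agent. It is therefore still fresh, however many backups it has checked. After a failure we discard it. We show that there are only $\widetilde O(d)$ failures in total.

Given such bounds, changing rewards can be handled by exponential weights at each state. We put the cost of these updates inside the value function. It is then paid along the agent's own trajectories, where the variances add up to at most one.

For rare updates we play a softmax whose temperature is about $1/H$ times the local confidence width. Roughly speaking, if the bounds of the actions it plays have dropped noticeably, then so has the upper value at $s_1$. This can happen only $\widetilde O(H)$ times at each accuracy.

### 3.2 Algorithms

**Samples.** The episodes form batches of predetermined sizes $B_1,B_2,\dots$. Each episode *reports* some of its transitions, deciding before it sees the next state. Let $\mu_b(x)$ be the probability, given the earlier batches, that an episode of batch $b$ reports a transition from $x$.

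A fair coin is tossed before each episode. On heads, a report from $x$ only increments a counter $n(x)$. On tails, it only appends the next state to the *list* of $x$. This separation of counts from samples is borrowed from offline learning (G. Li et al., 2024).

Let $N_\ell=2^\ell\zeta$. The *level* of $x$ is the largest $\ell\ge1$ with $n(x)\ge20N_\ell$, or $0$ if there is none. At most $\zeta$ levels are possible. The list is cut into consecutive segments of lengths $2N_1,2N_2,\dots$, and level $\ell$ uses segment $\ell$ as follows.

- Its first half is the *reserve*, which only Algorithm 2 reads.
- Its second half contains, for each $k\le2^\ell/\zeta$, a *guess block* and a *check block* of $\lfloor2^\ell/k\rfloor$ samples each. These disjoint blocks fit because $2(1+\log T)\le\zeta$.

A pair enters each level with index $k=1$. It is *idle* if $k>2^\ell/\zeta$, which includes level $0$. If a list is ever too short for its level, the agent stops reporting and plays arbitrarily.

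**Checked backups.** Batch $b$ comes with a backward *pass* over the steps, which uses the levels determined by batches $1,\dots,b-1$. In the pass, each pair submits, all at once, at most $\zeta$ functions $f$ with values in $[0,2]$.

Let $\hat f,\hat\sigma$ be the sample mean and sample standard deviation of $f$ on the current guess block, and $\hat f',\hat\sigma'$ those on the check block. With block size $m$ and $\theta=\sqrt{\zeta/m}$, we test
$$|\hat\sigma-\hat\sigma'|\le8\theta,\qquad|\hat f-\hat f'|\le4\theta\hat\sigma+20\theta^2.\tag{1}$$
If some function fails, both blocks are discarded, $k$ increases by one, and the test is repeated. Unless the pair becomes idle, it eventually returns
$$\mathsf L_x(f)=\hat f-6\theta\hat\sigma-46\theta^2 .$$
With the final index $k$ of the pass, define
$$\xi(x)=\frac{2k\zeta}{2^\ell},\qquad\mathrm{err}_x(f)=12\sqrt{\xi(x)\mathrm{Var}_x(f)}+236\,\xi(x).$$
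Idle pairs have $\xi(x)\ge2$.

**Algorithm 1 (changing rewards).** Batches have size one and all transitions are reported. For each $\eta\in\{2^{-i}:0\le i\le\log_2T\}$, keep a Markov policy $\pi_t^\eta$, initially uniform. In episode $t$:

1. Draw $\eta$ with probability $\omega_t(\eta)\propto\exp\big(T^{-1/2}\sum_{i<t}(v_i^\eta(s_1)-\eta)\big)$ and play $\pi_t^\eta$.
2. Observe $r_t$. Let $c_h$ be the sum over steps $h,\dots,H$ of the largest reward of each step. For $h=H,\dots,1$ and all $\eta$, compute
$$q_t^\eta(x)=\min\{c_h,\ r_t(x)+1-\mathsf L_x(1-v_t^\eta)\},\qquad v_t^\eta(s)=\frac1\eta\log\sum_a\pi_t^\eta(a|s)\,e^{\eta q_t^\eta(s,a)},$$
with $q_t^\eta(x)=c_h$ for idle pairs.
3. Set
$$\pi_{t+1}^\eta(a|s)=\frac T{T+1}\,\pi_t^\eta(a|s)\,e^{\eta(q_t^\eta(s,a)-v_t^\eta(s))}+\frac1{(T+1)A}.$$

Apart from $\mathsf L$, the ingredients are known: optimistic policy optimization (Cai et al., 2020), weight pushing (Takimoto and Warmuth, 2003), fixed share (Herbster and Warmuth, 1998), and an ensemble of step sizes (Zhao et al., 2022).

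**Algorithm 2 (fixed rewards, rare updates).** If $T<d\zeta^4$, play any fixed policy. Otherwise put
$$\lambda=\log(4/\delta),\qquad\varepsilon=\sqrt{\lambda d/T},\qquad\Gamma=H\zeta^4,\qquad T_0=\zeta d^{1/3}T^{2/3}.$$

*Tables.* Two tables $\underline Q,\overline Q$ determine
$$\underline V(s)=\max_a\underline Q(s,a),\qquad w(s)=\max\Big\{\frac1T,\ \max_a\overline Q(s,a)-\underline V(s)\Big\},\qquad\kappa(s)=\frac{w(s)}{H\zeta^3},$$
$$\overline V(s)=\kappa(s)\Big(1+\log\sum_ae^{\overline Q(s,a)/\kappa(s)}\Big),\qquad\pi(a|s)\propto e^{\overline Q(s,a)/\kappa(s)}.$$
Initially $\underline Q=0$ and, backward in the step, $\overline Q(x)=1/H+\overline V(s')$, where $s'$ is any state of the next step.

*Schedule.* Round $j=1,2,\dots$ consists of $96\Gamma$ *phases*. Each of them has $j$ batches, of sizes $1,2,\dots,2^{j-1}$. The schedule is truncated at $T$ episodes. Pass $b$ precedes batch $b$. If batch $b$ opens a phase, a snapshot of all tables is taken after the pass. The latest snapshot, initially the initial tables, is marked by $\circ$. Define the amplified decreases
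$$g(s)=\min\{\Gamma(\overline V^\circ-\overline V)(s),\,w^\circ(s)\},\qquad g(x)=\min\{\Gamma(\overline Q^\circ-\overline Q)(x),\,w^\circ(s)\}.$$

*Reference.* Let $b_1$ be the first batch by whose end at least $T_0$ episodes have been played. For $b\le b_1$, the reference $\rho$ is the initial $\overline V$, and $\mathsf M_x=p_x\rho$, which is known because $\rho$ is constant on each step. For $b>b_1$, $\rho$ is the function $\overline V$ of batch $b_1$, and
$$\mathsf M_x=\hat\rho+(\hat\sigma+4\theta)^{1/2}\varepsilon^{-1/2}(\lambda/N_\ell)^{3/4}+2\theta^2.\tag{2}$$
Here $\hat\rho,\hat\sigma$ are computed on the reserve of the current level, and $\theta=\sqrt{\zeta/N_\ell}$.

*Pass.* Backward in the step, each non-idle pair updates
$$\underline Q(x)\leftarrow\min\big\{1,\ \max\{\underline Q(x),\ r(x)+\mathsf L_x(\underline V)\}\big\},$$
$$\overline Q(x)\leftarrow\Big(\min\big\{\overline Q(x),\ \ r(x)+\mathsf M_x-\mathsf L_x(\rho-\overline V),\ \ \overline Q^\circ(x)-\mathsf L_x(g)/\Gamma\big\}\Big)_+.\tag{3}$$

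*Play.* A pair is *closed* if
$$\overline Q^\circ(x)-\Gamma(\overline Q^\circ-\overline Q)(x)\le\underline V(s),$$
and *open* otherwise. The agent draws actions from $\pi^\circ$, and executes and reports them as long as they are open. Let $\tau$ be the step of the first closed draw, or $H+1$ if there is none. From step $\tau$ on, the agent instead follows the policy $\underline\pi$ that is greedy for $\underline Q$, and reports nothing.

The reference follows Zhang et al. (2020). The bonus in (2) is deliberately too small for a union bound, as in MOSS (Audibert and Bubeck, 2009), Lee and Oh (2025) and Zamir et al. (2026).

### 3.3 Regret bounds

**Theorem 1.** *For changing rewards and every $T\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $u$,*
$$R^T(u)\le C\sqrt{H^3SAT\zeta^3}+CH\sqrt{P(u)\,T\zeta}.$$

For fixed rewards and $P=0$, this is the first-order term of Ménard et al. (2021), with the same power of the logarithm and without the term $H^4SA$. Since one change of policy adds at most $2H$ to $P$, the comparator may change $SA$ times without affecting the rate.

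The second term is also necessary, up to logarithms. Take one state and, in each episode, give reward $H$ to one of two first-step actions at random. For $P\le T$, choosing the better action on each of $\lfloor P/2\rfloor+1$ equal stretches gains $\Omega(H\sqrt{PT})$ over any agent.

**Theorem 2.** *For fixed rewards and every $T\ge1$, Algorithm 2 uses at most $4H\zeta^6$ batches. Let $\Lambda=\log(4HSA/\delta)$. With probability at least $1-\delta$,*
$$R^T\le C\min\Big\{\sqrt{H^3SAT\log(4/\delta)}+H^2SA\Lambda^6,\ \ \Lambda^2\sqrt{H^3SAT}\Big\}.$$
*The same bound holds for $\mathbb E[R^T]$.*

With $\delta=1/2$, the expected regret is optimal up to a constant for $T\ge HSA\Lambda^{12}$. The bound of Zamir et al. (2026) needs $T\gtrsim H^3S^3A$ for this. The second expression improves on the factor $\log^{5/2}(HSAT/\delta)$ of Zhang et al. (2024) at every $T$. For the number of batches, compare the lower bound $\Omega(H/\log_AT)$ of Zhang et al. (2022).

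**Computational complexity.** A pass reads each stored sample $O(\zeta)$ times, so both algorithms run in polynomial time. They store transitions and are not model-free.

### 3.4 Proof sketch

Both algorithms have the following properties (Appendix A).

- **(C1)** They use the observed transitions only through the counters and lists, and the check blocks only through the outcomes of (1).
- **(C2)** If the level and index of every pair in every pass are prescribed, the functions submitted at step $h$ take values in $[0,2]$ and are determined by the lists of steps after $h$.
- **(C3)** $B_b\mu_b(x)\le1+\sum_{b'<b}B_{b'}\mu_{b'}(x)$.

Let $\xi_b$ be the value of $\xi$ in pass $b$, and $X_b=\langle\mu_b,\xi_b\rangle$.

**Lemma 1.** *Under (C1)–(C3), there is an event $\mathcal E$ of probability at least $1-\delta/(8T)$ on which no list is too short and:*

1. *every returned value satisfies $0\le p_xf-\mathsf L_x(f)\le\mathrm{err}_x(f)$;*
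2. *the sum of $B_b\mu_b(x)$ over the batches in which $x$ has level $\ell$ is at most $329N_\ell$;*
3. $\sum_bB_bX_b\lesssim d\zeta^3$.

Theorem 1 follows by telescoping $\log\pi_t^\eta$ along the comparator and applying the lemma along the agent's own trajectories.

For Theorem 2, we show that a slightly concave function of $g$ is almost a supermartingale. The cost of playing an old softmax and of falling back to $\underline\pi$ is then bounded by $g(s_1)$, which telescopes within each round. The reference moves the logarithms of Lemma 1 into lower-order terms.

## 4 Conclusion

Checked backups remove the second-order term of Ménard et al. (2021) in settings where optimism relative to $V^\star$ alone is not enough. Three questions remain open.

**The exact rate.** We do not prove the conjecture of Ménard et al. literally, because a power of $\log(HSA)$ remains in the second-order term of Theorem 2.

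**Feedback.** Theorem 1 needs full information and an oblivious adversary. Also, if every single reward is at most $1$, our path-length term exceeds that of L.-F. Li et al. (2024) by a factor $\sqrt H$.

**Markov policies.** Algorithm 2 keeps one bit of memory within an episode. We do not know whether this can be avoided.

# Appendix

## A Preliminaries

For any policy $u$ and any $v$ vanishing at step $H+1$, telescoping gives
$$V^u(s_1)-v(s_1)=\sum_x\mu^u(x)\,[r(x)+p_xv-v(s)].\tag{4}$$

Property (C1) and the dependence claim in (C2) are immediate for both algorithms: every table is computed backward, and the rewards and the schedule are fixed in advance. In Algorithm 1, $\mathsf L_x(1-v)\le1$ gives $q,v\in[0,c_h]\subset[0,1]$ at step $h$, and (C3) holds because $B_b=1$. The next lemma covers Algorithm 2.

**Lemma 2.** *Whatever the samples and test outcomes, $\underline Q,\underline V$ are nondecreasing in time and lie in $[0,1]$, while $\overline Q,w,\overline V$ are nonincreasing and lie in $[0,2]$. Moreover,*
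$$\max_a\overline Q(s,a)\le\overline V(s)\le\sum_a\pi(a|s)\overline Q(s,a)+(1+\log A)\kappa(s),\qquad w^\circ(s)\le2w(s)+g(s),\tag{5}$$
*and (C2) and (C3) hold.*

*Proof.* By the variational formula for the log-sum-exp, $\overline V(s)$ is the maximum of
$$\langle\nu,\overline Q(s,\cdot)\rangle+\kappa(s)(1+\mathrm{Ent}(\nu))$$
over distributions $\nu$, attained at $\pi(\cdot|s)$. This gives the first part of (5). It also shows that $\overline V$ increases with $\overline Q$, and increases with $\kappa$ at slope at least one. Monotonicity follows.

Initially $w=\overline Q$ because $T\ge H$, so $\overline V\le(1+\frac{1+\log A}{H\zeta^3})^H\le2$. Hence $\underline V$, $\rho-\overline V$ and $g$ lie in $[0,2]$.

If $w(s)\le w^\circ(s)/2$, then $\Gamma(\overline V^\circ-\overline V)(s)\ge\Gamma\kappa^\circ(s)/2\ge w^\circ(s)$, so $g(s)=w^\circ(s)$. This proves the second part of (5).

Within a phase, closed pairs stay closed and $\pi^\circ$ is fixed, so $\mu_b(x)$ is nonincreasing. Each batch is at most one episode larger than all earlier batches of its phase together. This gives (C3). ∎

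## B Concentration events

Take a block of $m\ge\zeta$ independent samples from $p_x$ and a fixed $f$ with values in $[0,2]$. Put $\sigma^2=\mathrm{Var}_x(f)$. Bernstein's inequality and Theorem 10 of Maurer and Pontil (2009) state that each of
$$|\hat f-p_xf|\le\sigma\sqrt{2z/m}+2z/m,\qquad|\hat\sigma-\sigma|\le2\sqrt{2z/(m-1)}\tag{6}$$
fails with probability at most $2e^{-z}$. Here $\hat\sigma^2$ is the unbiased sample variance. Call the block *accurate* for $f$ if
$$|\hat f-p_xf|\le2\theta\sigma+2\theta^2\quad\text{and}\quad|\hat\sigma-\sigma|\le4\theta .$$
By (6), it is inaccurate with probability at most $4e^{-\zeta}$. Two accurate blocks always pass (1).

**Proof of Lemma 1.** Put $y=4dT/\delta\ge4$. Then $e^{-\zeta}\le y^{-8}$ and $\zeta\le y^2$.

Draw in advance an infinite i.i.d. list for each pair. Reported transitions of tails episodes reveal its entries in order. All other randomness is independent of the lists. The *ideal run* reads the entries it needs whether or not they have been revealed, so tails episodes play no role in it. It coincides with the real run as long as no list is too short.

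*Counts.* In the real run, both the counter of $x$ and the length of its list have compensator $\bar n=\frac12\sum_{b'<b}B_{b'}\mu_{b'}(x)$. For either count $n$, the processes $e^{n-2\bar n}$ and $e^{\bar n/2-n}$ are supermartingales. By Ville's inequality, outside probability $4de^{-\zeta}\le y^{-4}$, all these counts stay in $[\bar n/2-\zeta,\ 2\bar n+\zeta]$.

At level $\ell\ge1$, the list then has at least $n(x)/4-5\zeta/4\ge4N_\ell$ entries, which covers the first $\ell$ segments. So the two runs coincide. In the last batch at level $\ell\ge0$ we have $n(x)<40N_\ell$. By (C3), the sum in claim 2 is at most $4\bar n+1\le8(n(x)+\zeta)+1\le329N_\ell$.

*Validity.* Fix a check block, and modify the ideal run so that the tests using this block always pass. By (C1), the modified run is independent of the block. The block is therefore accurate for all functions submitted by its pair in that run, outside probability $4T\zeta e^{-\zeta}$. The ideal run submits the same functions up to and including the pass in which the block is discarded. There are at most $dT$ check blocks. Hence, outside probability $y^{-4}$, every check block is accurate whenever it is used.

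A passed test then implies $|\hat\sigma-\sigma|\le12\theta$ and
$$|\hat f-p_xf|\le4\theta\hat\sigma+20\theta^2+2\theta(\hat\sigma+12\theta)+2\theta^2=6\theta\hat\sigma+46\theta^2 .$$
Thus $0\le p_xf-\mathsf L_x(f)\le12\theta\sigma+236\theta^2$. Since $\theta^2\le\xi(x)$, claim 1 follows.

*Number of discards.* The *record* of a run gives the first pass, if any, at which each pair is at or above each level, and the pair and pass of every discard. There are at most $y^{d\zeta}(dT)^F$ records with $F$ discards.

Fix such a record and compute all tables from it, without running tests. If it is the record of the ideal run, then for each listed discard one of the two blocks is inaccurate for one of the computed functions.

Condition on the lists of steps after $h$. By (C2), the functions submitted at step $h$ are then fixed. Distinct discards involve disjoint blocks, so the events just described at step $h$ are conditionally independent, each with probability at most $8\zeta e^{-\zeta}$. The events at later steps are determined by the conditioning. Applying this for $h=1,2,\dots,H$ bounds the probability of the record by $(8\zeta e^{-\zeta})^F$. Since $8dT\zeta e^{-\zeta}\le y^{-4}$,
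$$\mathbb P(\text{at least }d\zeta\text{ discards})\le y^{d\zeta}\sum_{F\ge d\zeta}y^{-4F}\le y^{-4}.$$

*Total cost.* Let $k_{x,\ell}$ be the last index of $x$ at level $\ell$. With fewer than $d\zeta$ discards, $\sum_{x,\ell}k_{x,\ell}\le2d\zeta$. Claim 2 then gives
$$\sum_bB_bX_b\le\sum_{x,\ell}329N_\ell\,\frac{2k_{x,\ell}\zeta}{2^\ell}\lesssim d\zeta^3 .$$
The total failure probability is at most $3y^{-4}\le\delta/(8T)$. ∎

## C Optimism

This section concerns Algorithm 2. For the second reference $\rho$, write $\mathsf M_{x,\ell}$ for (2) at level $\ell$, and set
$$e_x=\max_{\ell\ge1}(p_x\rho-\mathsf M_{x,\ell})_+,\qquad\Xi=\sum_x\mu^{\pi^\star}(x)\,e_x .$$

**Lemma 3.** *On $\mathcal E$, in every batch,*
$$\underline V\le V^{\underline\pi},\qquad\overline V(s_1)\ge V^\star(s_1)-\Xi,\qquad\rho(s)\ge r(x)+p_x\rho\ \text{ for all }x,\tag{7}$$
*where $\Xi$ can be replaced by $0$ if $b\le b_1$. Furthermore,*
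$$\underline e(x):=r(x)+p_x\underline V-\underline Q(x)\in[0,\ \mathrm{err}_x(\underline V)],$$
$$\overline e(x):=\big(\overline Q(x)-r(x)-p_x\overline V\big)_+\le e^\rho(x)+\mathrm{err}_x(\rho-\overline V),$$
*where $e^\rho(x)=(\mathsf M_x-p_x\rho)_+$ for non-idle pairs and $e^\rho(x)=0$ for idle ones.*

*Proof.* The inequality $\underline Q\le r+p\underline V$ holds initially. Lemma 1 and the monotonicity of $\underline V$ preserve it. Backward induction gives $\underline V\le V^{\underline\pi}$.

Next, we claim that $\overline Q(x)\ge r(x)+p_x\overline V-e_x$, with $0$ in place of $e_x$ up to batch $b_1$. This holds initially. The first candidate in (3) satisfies it because $\overline V$ decreases, and the second by Lemma 1. The third satisfies it because the snapshot did and
$$\mathsf L_x(g)\le p_xg\le\Gamma\,p_x(\overline V^\circ-\overline V).$$
Together with (4) and $\overline V(s)\ge\overline Q(x)$, the claim gives the rest of (7).

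The error bounds are trivial for idle pairs. For the others they follow from the updates and Lemma 1. Clipping does no harm, since $r+p\underline V\le1$ and $r+p\overline V\ge0$. ∎

**Lemma 4.** *There are an event $\mathcal E'\subset\mathcal E$ of probability at least $1-\delta/(4T)$ and a random variable $U\ge0$ with $\|U\|_{L^\lambda}\lesssim1$ such that, on $\mathcal E'$,*
$$\Xi\le\varepsilon U,\qquad\sum_bB_b\langle\mu_b,e_b^\rho\rangle\lesssim\varepsilon T(1+U)+d\zeta^3 .$$

*Proof.* Only batches after $b_1$ contribute to the sum. In the ideal run the reserves are independent of the second reference $\rho$, so we condition on $\rho$. Let $\mathcal E'$ be $\mathcal E$ together with the accuracy of all reserves for $\rho$. This costs probability at most $4d\zeta e^{-\zeta}\le\delta/(8T)$.

Put $\sigma_x^2=\mathrm{Var}_x(\rho)$. If $\sigma_x>0$, define for each level $\ell\ge1$
$$\nu=\frac{N_\ell\varepsilon^2\sigma_x^2}\lambda,\qquad Y=\frac{(|\hat\rho-p_x\rho|-2\theta^2)_+}{\sigma_x\sqrt{\lambda/N_\ell}}\ \mathbf 1\{\text{the reserve is accurate}\}.$$
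Then $\mathbb P(Y>2\sqrt{z/\lambda})\le2e^{-z}$, by (6) if $z\le\zeta$ and by accuracy otherwise. Integration gives $\mathbb E(\lambda Y^2/4)^{2\lambda}\le2(2\lambda)^{2\lambda}$, so $\|Y^4\|_{L^\lambda}\le128$. Since $\nu$ doubles with the level, Minkowski's inequality shows that
$$U_x=\sum_{\ell\ge1}(1+Y^4)\min(\nu,1/\nu)^{1/4}$$
has $\|U_x\|_{L^\lambda}\lesssim1$. If $\sigma_x=0$, put $U_x=0$ and omit all terms containing $\nu$ below. Define
$$U=\frac1d\sum_xU_x+\sum_x\mu^{\pi^\star}(x)\,\sigma_x^2U_x$$
if $\rho$ satisfies the last inequality of (7), and $U=0$ otherwise. In the first case Lemma 5 gives $\langle\mu^{\pi^\star},\sigma^2\rangle\le8$ and $\langle\mu_b,\sigma^2\rangle\le8$. Hence $\|U\|_{L^\lambda}\lesssim1$.

On $\mathcal E'$ we have $\sigma_x\le\hat\sigma+4\theta\le\sigma_x+8\theta$. Also,
$$\sigma_x\sqrt{\lambda/N_\ell}=\varepsilon\sigma_x^2\nu^{-1/2},\qquad\sigma_x^{1/2}\varepsilon^{-1/2}(\lambda/N_\ell)^{3/4}=\varepsilon\sigma_x^2\nu^{-3/4}.$$
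Using $(Y-a)_+\le\min(Y,Y^4/a^3)$, we get
$$p_x\rho-\mathsf M_{x,\ell}\le\varepsilon\sigma_x^2\nu^{-1/2}(Y-\nu^{-1/4})_+\le\varepsilon\sigma_x^2\min(Y\nu^{-1/2},Y^4\nu^{1/4})\le\varepsilon\sigma_x^2U_x .$$
This proves $\Xi\le\varepsilon U$.

In the other direction, use $\lambda\le\zeta$ and $\varepsilon\sigma_x^2=\lambda\nu/(\varepsilon N_\ell)$:
$$\begin{aligned}\mathsf M_{x,\ell}-p_x\rho&\le\varepsilon\sigma_x^2(Y\nu^{-1/2}+\nu^{-3/4})+\frac{4\zeta+3\sqrt{\zeta\lambda/\varepsilon}}{N_\ell}\\&\le2\varepsilon\sigma_x^2+\frac\lambda{\varepsilon N_\ell}\Big[\min(Y\nu^{1/2},Y^4/\nu)+\nu^{1/4}\mathbf 1\{\nu\le1\}\Big]+\frac{4\zeta+3\sqrt{\zeta\lambda/\varepsilon}}{N_\ell}.\end{aligned}$$
Sum with the weights $B_b\mu_b(x)$. The first term contributes at most $16\varepsilon T$. By claim 2 of Lemma 1, the others contribute at most a constant times
$$\frac\lambda\varepsilon\sum_xU_x+d\zeta^2+\sqrt{d\zeta^3\cdot d\lambda/\varepsilon}.$$
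Since $d\lambda/\varepsilon=\varepsilon T$, the lemma follows. ∎

## D Proofs of the regret bounds

### Proof of Theorem 1

The normalized regret is at most $T$, so we may assume $T\ge d\zeta^3$ and $T\ge\zeta(2H+P(u))$. Work on $\mathcal E$. By Lemma 1 and $c_h\ge r_t(x)+c_{h+1}$, every pair, idle or not, satisfies
$$0\le q_t^\eta(x)-r_t(x)-p_xv_t^\eta\le\mathrm{err}_x(v_t^\eta).\tag{8}$$

**Step 1: The comparator.** Fix $\eta$ and put $l_t(x)=-\log\pi_t^\eta(a|s)\in[0,\zeta]$. The update gives
$$\eta\,(q_t^\eta(x)-v_t^\eta(s))\le l_t(x)-l_{t+1}(x)+1/T .$$
By (4), (8), $\|\mu^{u_t}\|_1=H$ and summation by parts,
$$\sum_t\big(V_t^{u_t}-v_t^\eta\big)(s_1)\le\frac1\eta\Big(H+\sum_t\langle\mu^{u_t},l_t-l_{t+1}\rangle\Big)\le\frac{\zeta(2H+P(u))}\eta .$$

**Step 2: The played policy.** Drop the indices $t,\eta$. By Jensen's inequality and $e^z\le1+z+z^2$ for $z\le1$,
$$0\le v(s)-\sum_a\pi(a|s)q(s,a)\le\eta\,\mathrm{Var}_{a\sim\pi(\cdot|s)}\big(q(s,a)\big).$$
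With (8), this shows that $v(s_1),q(x_1),v(s_2),\dots$ is a $[0,1]$-valued supermartingale under $\pi$. At each move, the conditional mean of the increasing function $z(2-z)$ falls by at least the conditional variance. The conditional variances therefore have expected sum at most one. By (4), (8) and Cauchy–Schwarz,
$$v(s_1)-V^\pi(s_1)\le\eta+12\sqrt{\langle\mu^\pi,\xi\rangle}+236\langle\mu^\pi,\xi\rangle .$$
Averaging over $\eta\sim\omega_t$ gives
$$\sum_\eta\omega_t(\eta)\,(v_t^\eta(s_1)-\eta)\le V_t^{\pi^t}(s_1)+12\sqrt{X_t}+236X_t .$$

**Step 3: The step size.** The weights $\omega_t$ are exponential weights with rate $T^{-1/2}$ on at most $\zeta$ experts with gains in $[-1,1]$. Their regret is at most $(1+\log\zeta)\sqrt T$. Hence, for every $\eta$ in the grid,
$$R^T(u)\le\frac{\zeta(2H+P(u))}\eta+\eta T+(1+\log\zeta)\sqrt T+12\Big(T\sum_tX_t\Big)^{1/2}+236\sum_tX_t .$$
Choose $\eta$ within a factor two of $\sqrt{\zeta(2H+P(u))/T}$, apply claim 3 of Lemma 1, and multiply by $H$. ∎

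### Proof of Theorem 2

If $T<d\zeta^4$, then $\zeta\lesssim\Lambda$, and the normalized regret is at most $T\le\min(d\zeta^4,\zeta^2\sqrt{dT})$. So assume $T\ge d\zeta^4$. There are at most $\log_2T\le\zeta/5$ rounds, hence at most $96\Gamma(\zeta/5)^2\le4H\zeta^6$ batches.

Work on $\mathcal E'$. In Steps 1–3 we fix a batch, drop its index, and take expectations over one of its episodes. We write $x_h$ for the pair drawn at step $h\le\min(\tau,H)$. Since $\overline Q^\circ(x)-\underline V(s)\le w^\circ(s)$, the closing rule gives
$$\begin{aligned}x\text{ open}&\ \Longrightarrow\ g(x)=\Gamma(\overline Q^\circ-\overline Q)(x)<w^\circ(s)\ \text{ and }\ \overline Q(x)>0,\\x\text{ closed}&\ \Longrightarrow\ \overline Q^\circ(x)-\underline V(s)\le g(x).\end{aligned}\tag{9}$$

**Step 1: Decreases reach the initial state.** Let $\phi(z)=(z+1/T)^{1-2/\zeta}$. On $[0,2]$ we have $(z+1/T)^{-2/\zeta}\in[\frac12,2]$, so
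$$z/2\le\phi(z)\le2z+2/T,\qquad0<\phi'\le2,\qquad\phi''\le-1/(6\zeta).$$

Consider first the choice of action at $s$. Since $\overline V$ increases with the temperature and $\Gamma\kappa^\circ=\zeta w^\circ$,
$$\Gamma(\overline V^\circ-\overline V)(s)\ge z_0:=-\zeta w^\circ(s)\log\sum_a\pi^\circ(a|s)\,e^{-g(s,a)/(\zeta w^\circ(s))}.$$
As $z_0\in[0,w^\circ(s)]$, we get $g(s)\ge z_0$. Let $\chi(z)=-e^{-z/(\zeta w^\circ(s))}$. On $[0,w^\circ(s)]$,
$$-\frac{\phi''}{\phi'}=\frac2{\zeta(z+1/T)}\ge\frac1{\zeta w^\circ(s)}=-\frac{\chi''}{\chi'},$$
so $\phi\circ\chi^{-1}$ is concave. Jensen's inequality yields
$$\sum_a\pi^\circ(a|s)\,\phi(g(s,a))\le\phi(z_0)\le\phi(g(s)).$$

Consider next the transition from an open pair $x$. We have $g(x)\ge p_xg-\mathrm{err}_x(g)$. This is trivial if $x$ is idle or the batch opens a phase. Otherwise it follows from the third candidate in (3), from (9) and from Lemma 1. Therefore
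$$p_x\phi(g)\le\phi(g(x))+2\,\mathrm{err}_x(g)-\frac{\mathrm{Var}_x(g)}{12\zeta}\le\phi(g(x))+C\zeta\xi(x).$$

By induction on $h\le H+1$, these two inequalities give
$$\mathbb E[\phi(g(s_h));\tau\ge h]+\mathbb E[\phi(g(x_\tau));\tau<h]\le\phi(g(s_1))+C\zeta X .$$
Consequently both $\mathbb E[g(s_h);\tau\ge h]$ and $\mathbb E[g(x_\tau);\tau\le H]$ are at most
$$K:=4g(s_1)+4/T+C\zeta X .$$

**Step 2: The optimistic regret of a batch.** Let $W=(\overline V-\underline V)_+$. Define $\Delta(x)=\overline V(s)-\overline Q(x)$ for open pairs and $\Delta(x)=W(s)$ for closed pairs. Both are nonnegative. Set
$$\overline E=\langle\mu,\overline e\rangle,\qquad\underline E=\langle\mu,\underline e\rangle,\qquad Z=\overline E+\mathbb E\sum_{h\le\min(\tau,H)}\Delta(x_h).$$
For an open pair,
$$\overline V(s)\le r(x)+p_x\overline V+\Delta(x)+\overline e(x),\qquad W(s)\le p_xW+\Delta(x)+\overline e(x)+\underline e(x).\tag{10}$$
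For a closed pair, $\overline V(s)\le V^{\underline\pi}(s)+\Delta(x)$ by (7). Unrolling up to $\tau$, and writing $V^{\rm play}$ for the value of the played policy, we obtain
$$\overline V(s_1)-V^{\rm play}(s_1)\le Z,\qquad\mathbb E[W(s_h);\tau\ge h]\le Z+\underline E.\tag{11}$$

By (9), $\Delta(x)$ exceeds $\overline V^\circ(s)-\overline Q^\circ(x)$ by at most $\kappa^\circ(s)$ if $x$ is open, and by at most $g(x)$ if it is closed. By (5) and $2+\log A\le\zeta$,
$$\sum_a\pi^\circ(a|s)\Delta(s,a)\le\frac{w^\circ(s)}{H\zeta^2}+\sum_{a\text{ closed}}\pi^\circ(a|s)\,g(s,a).$$
Also $w^\circ\le2W+2/T+g$ by (5). Summing over the steps and using Step 1 and (11) gives
$$Z\le\overline E+K+\zeta^{-2}(2Z+2\underline E+2/T+K).$$
Since $\zeta\ge12$ and $K\ge4/T$,
$$Z\le2K+2\overline E+3\zeta^{-2}\underline E.\tag{12}$$

**Step 3: The estimation errors.** We have $p_x\underline V-\underline V(s)\le\underline e(x)$, so Lemma 5 gives $\langle\mu,\mathrm{Var}(\underline V)\rangle\le4(1+\underline E)$. By Lemma 3 and Cauchy–Schwarz, $\underline E\lesssim\sqrt{X(1+\underline E)}+X$. Hence
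$$\underline E\lesssim\sqrt X+X .$$

Let $f=\rho-\overline V$. By (7) and (10), $p_xf-f(s)\le\Delta(x)+\overline e(x)$ for open pairs. Lemma 5 gives $\langle\mu,\mathrm{Var}(f)\rangle\le4(f(s_1)+Z)$, and so
$$\overline E\le\langle\mu,e^\rho\rangle+24\sqrt{X(f(s_1)+Z)}+236X\le\frac Z4+\langle\mu,e^\rho\rangle+C\sqrt{Xf(s_1)}+CX .$$
Substituting in (12) and restoring the index,
$$Z_b\le16g_b(s_1)+CG_b,\qquad G_b=\langle\mu_b,e_b^\rho\rangle+\sqrt{X_bf_b(s_1)}+\zeta^{-2}\sqrt{X_b}+\zeta X_b+\frac1T.\tag{13}$$

**Step 4: Summation over the rounds.** In round $1$ every batch opens a phase, so $g_b=0$. For $j\ge2$, let $v_j$ be the value of $\overline V(s_1)$ in the last batch of round $j-1$.

A phase of round $j$ has at most $2^j-1$ episodes. In each of them, $g_b(s_1)$ is at most $\Gamma$ times the decrease of $\overline V(s_1)$ over the phase. These decreases telescope, so by (7)
$$\sum_{b\in\text{round }j}B_b\,g_b(s_1)\le(2^j-1)\,\Gamma\,\big(v_j-V^\star(s_1)+\Xi\big).$$
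By (11) and monotonicity, $v_j-V^\star(s_1)\le Z_b$ for every batch $b$ of round $j-1$. That round has $96\Gamma(2^{j-1}-1)\ge32\Gamma(2^j-1)$ episodes. Therefore
$$16\sum_{b\in\text{round }j}B_b\,g_b(s_1)\le\frac12\sum_{b\in\text{round }j-1}B_b(Z_b+\Xi).$$
Summing (13) and absorbing the terms $Z_b$ gives
$$\sum_bB_bZ_b\lesssim T\Xi+\sum_bB_bG_b.\tag{14}$$
The same argument applies to the batches $b\le b_1$ alone, with $0$ in place of $\Xi$.

**Step 5: The regret.** Put
$$\Psi=\zeta^2d^{2/3}T^{1/3}=\sqrt{d\zeta^3T_0}=d\zeta^3T/T_0 .$$
The batches $b\le b_1$ contain between $T_0$ and $3T_0$ episodes. In them $e^\rho=0$ and $f_b\le2$. By (14), Lemma 1 and Cauchy–Schwarz,
$$\mathcal Z_1:=\sum_{b\le b_1}B_bZ_b\lesssim\Psi+d\zeta^4 .$$

The second reference satisfies $\rho(s_1)-V^\star(s_1)\le\min_{b\le b_1}Z_b\le\mathcal Z_1/T_0$. By (7), $f_b(s_1)\le\mathcal Z_1/T_0+\Xi$ for $b>b_1$. It follows that
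$$\sum_bB_b\sqrt{X_bf_b(s_1)}\lesssim\sqrt{d\zeta^3\,(T_0+T\mathcal Z_1/T_0+T\Xi)}\lesssim\Psi+d\zeta^4+T\Xi .$$
Also $\zeta^{-2}\sum_bB_b\sqrt{X_b}\lesssim\sqrt{dT}$. Combining (7), (11), (14) and Lemma 4, we have on $\mathcal E'$
$$R^T\le T\Xi+\sum_bB_bZ_b\lesssim(1+U)\sqrt{\lambda dT}+\zeta^2d^{2/3}T^{1/3}+d\zeta^4 .$$

Since $\zeta\lesssim\Lambda+\log(T/d)$, the last two terms are at most a constant times
$$\sqrt{dT}+\Lambda^2d^{2/3}T^{1/3}+d\Lambda^4 .$$
This is $\lesssim\sqrt{dT}+d\Lambda^6$ by the weighted AM–GM inequality. It is also $\lesssim\Lambda^2\sqrt{dT}$, because $T\ge d\Lambda^4$. Note that $\lambda\le\Lambda$.

Markov's inequality gives $U\le e\|U\|_{L^\lambda}$ outside probability $e^{-\lambda}=\delta/4$, which proves the high-probability bound. For the expectation, $\mathbb EU\lesssim1$, and the complement of $\mathcal E'$ contributes at most $\delta/4$. Multiplying by $H$ completes the proof. ∎

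## E Technical lemma

**Lemma 5.** *Let $\mu(x)$ be the probability that a policy executes $x$ before a stopping step $\tau\le H+1$. Let $f$ take values in $[0,2]$, and let $c\ge0$ satisfy $p_xf-f(s)\le c(x)$ whenever $\mu(x)>0$. Then*
$$\langle\mu,\mathrm{Var}(f)\rangle\le4f(s_1)+4\langle\mu,c\rangle .$$

*Proof.* On $[0,2]$, the function $\psi(z)=z(4-z)$ is nonnegative, increasing and $4$-Lipschitz. Hence
$$p_x\psi(f)=\psi(p_xf)-\mathrm{Var}_x(f)\le\psi(f(s))+4c(x)-\mathrm{Var}_x(f).$$
Sum this along the episode up to $\tau$, take expectations, and use $\psi(f(s_1))\le4f(s_1)$. ∎
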